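# Directed Shortest Paths with Integer Lengths Below the O(m + n log log n) Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the single-source shortest path problem on a directed network with $n$ nodes, $m$ arcs and nonnegative integer arc lengths. For lengths that fit in a word of a RAM with multiplication, we give a Las Vegas algorithm with expected running time
$$O\big(m+n(\log\log n)^{3/4}(\log\log\log n)^{1/4}\big).$$
This improves Thorup's bound of $O(m+n\log\log n)$ while remaining linear in $m$. The algorithm moves small, randomly grown groups of nodes through a redistributive heap, and it postpones nodes that cannot be grouped. We also treat the semi-logarithmic model, in which words have $O(\log n)$ bits and a length occupies $K$ words. There we reduce the problem, deterministically and in $O(mK)$ time, to instances with $O(\log n)$-bit lengths that have $O(n)$ nodes and $O(m)$ arcs in total. The resulting algorithm runs in expected linear time whenever $mK\ge n(\log\log n)^{3/4}(\log\log\log n)^{1/4}$. Linear time for all inputs remains open.

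---

Shortest paths with integer lengths can be found in linear time in undirected networks (Thorup [1999]). No such result is known for directed networks. Ahuja, Mehlhorn, Orlin and Tarjan [1988], who introduced the redistributive (or radix) heap, showed that their method takes time proportional to the size of the input when the numbers are long or the network is dense enough. They asked whether this can be achieved for every input, and suggested that polynomially bounded lengths are the most difficult case. This paper widens the range in which linear time is attained, and it shows that lengths of $O(\log n)$ bits are indeed the only obstacle.

Let $G=(N,A)$ be a directed network with source $s$. Each arc $(i,j)$ has a nonnegative integer length $c_{ij}\le C$. Logarithms have base 2, and we write $\lambda=\log\log n$. Until Section 4, the machine is a word RAM with multiplication, random bits and word length $w\ge\log n$, and $C<2^w$. Table 1 lists the relevant bounds.

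| # | Due to | Running time |
|---|---|---|
| 1 | Ahuja, Mehlhorn, Orlin and Tarjan [1988] | $O(m+n\sqrt{\log C})$ |
| 2 | Han and Thorup [2002], with Thorup [2007] | $O(m\sqrt\lambda)$, expected |
| 3 | Thorup [2004] | $O(m+n\log\log\min\{n,C\})$ |
| 4 | This paper | $O(m+n\lambda^{3/4}\log^{1/4}\lambda)$, expected |

**Table 1.** Running times for directed networks with integer lengths.

For $C\ge n$, the new bound is smaller than all the others when $m/n$ is $\omega(\lambda^{1/4}\log^{1/4}\lambda)$ and $o(\lambda)$. On the sparsest networks bound 2 remains better. Orlin and Végh [2021] obtain $O(m)$ time per source, but after $O(m\sqrt n\log n)$ preprocessing. For real lengths, Duan, Mao, Shu and Yin [2026] obtain $O(m\sqrt{\log n}+\sqrt{mn\log n\log\log n})$.

Our heap redistributes an entry about $\lambda$ times. We let $k$ nodes joined by short arcs share one entry, and hence share this cost. If the search for such a group runs into a small dead end, the nodes there cannot affect the rest of the current bucket, and we settle them when that bucket is finished. A group is useful only while its members have nearly equal distances, and we cannot afford a repair for every arc. We therefore choose the joining arcs at random. Most failures of a group then remove a fraction $\Omega(1/k)$ of the usable arcs of some node.

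Several ingredients come from earlier work. The buffered use of integer splitting in the heap follows Thorup [2004]. Reducing Dijkstra's frontier by local searches is due to Duan, Mao, Mao, Shu and Yin [2025], and representing it by small trees is due to Duan, Mao, Shu and Yin [2026]. Processing strong components of short arcs in topological order appears in Hagerup [2000]. The tree splitting is in the style of Frederickson [1985]. The new elements are groups that survive many redistributions, their random construction, and the analysis of their failures.

We use three published results.

**F1** (Han and Thorup [2002]). In $O(x)$ time, $x$ integers can be partitioned into a sequence of sets, with every key of a set smaller than every key of the next, so that each set either has at most $\sqrt x$ keys or consists of equal keys.

**F2** (Thorup [2004]). There is a linear-space heap for at most $x$ integer keys in which insert, decrease-key and find-min take $O(1)$ time and delete takes $O(\log\log x)$ time.

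**F3** (Andersson, Hagerup, Nilsson and Raman [1998]; Thorup [2007]). If $w\ge\log^3n$, up to $n$ integers can be sorted in expected linear time. Consequently there is a heap with expected $O(1)$ time per operation.

## 1. A Redistributive Heap with Nested Cells

### 1.1. Scales and Cells

After linear-time preprocessing, every node is reachable from $s$ and there are no loops or parallel arcs. If $m\ge n\lambda$ or $w\ge\log^3n$, Dijkstra's algorithm takes expected linear time by F2 or F3. We therefore assume that $m<n\lambda$ and $w<\log^3n$. We also assume that $C\ge1$ and that $n$ exceeds a suitable constant. Put
$$k=\big\lceil(\lambda/\log\lambda)^{1/4}\big\rceil,\quad g=\lceil\log(8wk^2\lambda)\rceil,\quad b=g\lceil\lambda^2\rceil,\quad M=(wk2^{b+2})^{20}.$$
Then $b=O(\lambda^3)$, $M=n^{o(1)}$ and $\log\log M=O(\log\lambda)$.

For $\rho\in\{g,2g,\dots,b\}$, the *scales* are $1,2^\rho,2^{\rho+b},2^{\rho+2b},\dots$, ending with the first one that exceeds $2nC$. Call the last scale $S^*$. There are at most $4w$ scales, and $S^*$ has $O(w)$ bits.

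An arc is *critical* if $S/2^g\le c_{ij}<S$ for some scale $S>1$. Each arc is critical for at most one value of $\rho$. In $O(m)$ time we can therefore choose $\rho$ so that at most $m/\lambda^2\le n/k$ arcs are critical.

Choose an integer $\sigma$ uniformly from $[0,S^*/2)$, and let $D(i)$ be $\sigma$ plus the distance from $s$ to $i$. The algorithm computes $D$. All its finite labels lie in $[0,S^*)$.

A *cell* is an interval $X=[l(X),r(X))\subseteq[0,S^*)$ whose width is a scale and whose endpoints are multiples of that width. A cell of width 1 is a *unit cell*. Two cells are either nested or disjoint, and a cell has at most $2^b$ maximal proper subcells.

### 1.2. Properties of the Heap

The heap stores *entries* with integer keys. It keeps a stack of nested *open* cells. The outermost is $[0,S^*)$, and the innermost is called *current*. Each entry is held by the innermost open cell containing its key. Besides insertion, deletion and key decrease, there are three operations.

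- **BUILD** organizes the entries of the current nonunit cell. Before this call the cell keeps a plain list. A unit cell always keeps a plain list.
- **NEXT** applies to a built, nonempty current cell. It opens a proper subcell containing the minimum key, and *transfers* to it the entries whose keys lie in it.
- **CLOSE** removes the current cell, which must be empty, from the stack.

The algorithm will obey two rules.

**U1.** No key is ever placed in a closed cell or to the left of the current cell.

**U2.** Entries are deleted only while the current cell keeps a plain list. If that cell is a unit cell, they are deleted only from its own list.

We keep the bitwise OR of the open widths. The cell that should hold a key $y$ has the least open width exceeding $y\oplus l(X)$, where $X$ is current. It is found in $O(1)$ time by most-significant-bit operations (Fredman and Willard [1993]).

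### 1.3. The BUILD and NEXT Operations

A built cell $X$ is in one of two modes.

**Small mode.** If $X$ holds at most $M$ entries at BUILD, they are put in the heap of F2. NEXT opens the unit cell of the minimum key. Since such a cell opens only unit cells, one copy of the F2 heap suffices. If the number of entries ever exceeds $M$, we reinitialize that heap and move $X$ to large mode.

**Large mode.** Suppose that $X$ enters this mode, at BUILD or later, with $x>M$ entries. Arrange the entries in the order of the sets given by F1. Call a key a *mark* if its position is a multiple of $\lceil x^{0.9}\rceil$. Partition $X$ into *blocks*: the unit cells of the marks, and the maximal cells that contain no mark. The number of blocks is
$$P\le x^{0.1}\cdot4w\cdot2^b\le x^{0.2}.$$

Each block has a doubly linked list, and we distribute the $x$ entries to these lists. An entry that is later inserted in $X$, or whose key is decreased within $X$, goes to a buffer. The buffer is distributed whenever it contains $\lceil\sqrt x\rceil$ entries, and also at each call of NEXT. That call then opens the first nonempty block.

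An entry of $X$ is *old* if it has stayed in $X$, with unchanged key, since $X$ entered large mode.

**Lemma 1.** *Suppose that U1 and U2 hold.*

*(a) If NEXT opens a nonunit cell inside $X$, then $X$ entered large mode with some number $x>M$ of entries, and at most $3x^{0.9}$ old entries are transferred.*

*(b) The heap takes $O(M+p+q+e\log\lambda)$ time in total. Here $p$ counts insertions, deletions and key decreases, $q$ counts transfers of old entries into nonunit cells, and $e$ counts entries that reach unit cells.*

**Proof.** (a) A nonunit block contains no mark. The sets of F1 that lie wholly in the block are consecutive, so together they have at most $x^{0.9}$ entries. At most two other sets meet the block. Each contains distinct keys, and so has at most $\sqrt x$ entries.

(b) We can distribute $y$ keys among $P\le y^{0.4}$ blocks in $O(y)$ time. Apply F1 to the keys together with the left endpoints of the blocks. Sort by comparisons each set that contains an endpoint and two distinct values, which takes $O(P\sqrt y\log y)=O(y)$ time. One pass then completes the distribution. This covers the initial distribution and every full buffer.

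By U1, each block is opened at most once. Scanning the blocks and distributing partial buffers by binary search therefore costs $O(P^2+P\sqrt x\log x)=O(x)$ over the life of the cell. Creating the blocks and changing modes also cost $O(x)$.

By U2, an entry is deleted from the F2 heap only when it moves to a unit cell. This costs $O(\log\log M)=O(\log\lambda)$. All remaining work is $O(1)$ per operation or transfer. Finally, a transfer into a nonunit cell of an entry that is not old is charged to the last insertion or key decrease of that entry. ∎

## 2. Groups and the Shortest Path Algorithm

### 2.1. Properties of Groups

Each node $i$ has a label $d(i)\ge D(i)$ and is *active*, *deferred* or *permanent*. All nodes start active, and no node returns to an earlier one of these states. An active node is either *free* or a member of one *group*.

Some nodes are *anchors*. Initially the anchors are the tails of the critical arcs, and others may be added later. Groups have the following properties.

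**G1. Size property.** A group has at most $4k$ members. It has at least $k$ members or contains an anchor.

**G2. Tree property.** The members are the vertices of a rooted tree, except that the root may be an extra vertex that is a copy of some node. Each nonroot vertex $i$ has a *pointer*, which is an arc $(i,j)$ of the network leading to its parent.

**G3. Age property.** A group has an integer *age*. The age is zero when the group is created or split, and never exceeds $k^2$.

The key of a free node is its label, and the key of a group is the least label of a member. The heap entries are the free nodes and groups with finite keys. To *dissolve* a group is to make all its members free and update the heap accordingly.

The operation FIX$(i)$ makes $i$ permanent and sets $d(j):=\min\{d(j),d(i)+c_{ij}\}$ for each arc $(i,j)$. If $j$ is active and its label decreases, the key of $j$ or of its group is updated.

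### 2.2. The Algorithm Using Heap Operations

Set $d(s)=\sigma$ and all other labels to $\infty$. Open the outermost cell, insert $s$, and call VISIT.

```
procedure VISIT;
begin
    let X be the current cell;
    if X is a unit cell then
        while X holds an entry do
            if the entry is a group then dissolve it
            else delete the entry, a free node i, and FIX(i)
    else begin
        add 1 to the age of each group just transferred as an old entry;
        dissolve those of these groups whose age has reached k²;
        while X holds a free node v do SEARCH(v);
        BUILD;
        while X holds an entry do begin NEXT; VISIT end;
        for each component deferred by the searches above,
                in reverse order of deferral do
            while it has a nonpermanent node do
                FIX such a node with the least label
    end;
    CLOSE
end;
```

### 2.3. The SEARCH Operation

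Let the current cell $X$ have width $S>1$. Call an arc *live* if its length is less than $S$ and its head is active.

SEARCH$(v)$ first makes $v$ an anchor if
$$d(v)+kS/2^g\ge r(X).\tag{1}$$
It then runs Tarjan's [1972] strong component algorithm from $v$ on the live arcs. That algorithm keeps a depth-first *path*, and a *stack* of the visited nodes whose components are not complete. We add three conventions.

- Each node has a *search list*, initially containing all its outgoing arcs. In each search the node examines this list in a fresh random order, generated one arc at a time.
- An arc found not to be live is removed from the search list for good.
- When a component is completed, its nodes are deferred and their entries are deleted.

The search stops at the first of the following events.

**S1.** The stack becomes empty.

**S2.** The node just pushed, possibly $v$ itself, is an anchor or is the $k$-th node on the stack. The nodes on the stack become a new group, rooted at this node.

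**S3.** A live arc to a member of a group is examined. The nodes on the stack join that group.

In S2 and S3, each nonroot node on the path takes as its pointer the arc that it examined last. Every other node on the stack is *finished*: all its live arcs lead to the stack, and it can reach the path within the stack. A backward breadth-first search from the path assigns pointers to the finished nodes. The entries of the joining nodes are deleted, and the key of the group is updated.

After S3 the group has fewer than $5k$ members. If it has more than $4k$, we *split* it. Choose a lowest vertex $y$ with at least $k$ proper descendants. Each child subtree of $y$ has at most $k$ vertices, so some of these subtrees together contain between $k$ and $2k-1$ members. Detach them, and root them at a copy of $y$. Both resulting groups satisfy G1 and G2, and both are given age zero.

Call the examination of a live arc whose head is not on the stack a *draw*. Every draw causes a push or event S3. Since each search starts with a push, there are no more draws than pushes.

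Each push accounts for fewer than $k$ examined arcs that lead to the stack, because their heads stay on the stack while their tail is on the path. A search, including any split, therefore costs $O(k)$ per push and $O(1)$ per arc removed from a search list.

## 3. Accuracy and Complexity of the Algorithm

We say that a cell is *exhausted* once the loop "while $X$ holds an entry" has ended for it.

**Lemma 2.** *The following statements hold throughout the algorithm.*

*(a) Every permanent node $i$ has $d(i)=D(i)$.*

*(b) From the time a cell $X$ is opened, every active node has $D(i)\ge l(X)$. From the time it is exhausted, every active node has $D(i)\ge r(X)$.*

*(c) If a search in $X$ pushes $i$, then $D(i)\in X$. If it examines the arcs of $i$, then every live arc $(i,j)$ has $D(j)\in X$.*

*(d) Over the searches that push a given node, the set of its live arcs only shrinks.*

**Proof.** We prove the four statements together, by induction on time.

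For (c), the lower bounds follow from (b). If $v$ is an anchor, then only $v$ is pushed, and $D(v)\le d(v)<r(X)$. Otherwise (1) fails. Only nodes that are not anchors have their arcs examined, and their live arcs are shorter than $S/2^g$. Each node mentioned in (c) is reached from $v$ by at most $k$ such arcs. Its value of $D$ is therefore at most $d(v)+kS/2^g<r(X)$.

For (d), a node pushed in $X$ is no longer active once $X$ is exhausted, by (b) and (c). Later searches that push it thus take place in $X$ or in subcells of $X$. Both the width and the set of active nodes can only decrease. In particular, removing arcs from search lists is harmless.

Now let $z$ be a nonpermanent node with $D(z)<r(X)$, where $X$ is current. Take a shortest path to $z$, and let $u_1,\dots,u_h=z$ be the part after its last permanent node, or the whole path if there is none. By (a), $d(u_1)=D(u_1)\le D(z)$. We claim:

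$$\text{if $u_1$ is deferred, then $z$ is deferred, in the same component or an earlier one.}\tag{2}$$

Suppose that $u_a$ is deferred and $a<h$. It was deferred in a cell $Y$ that is still open, and $D(u_a)\in Y$ by (c). Since $D(u_{a+1})<r(X)\le r(Y)$, the arc $(u_a,u_{a+1})$ is shorter than the width of $Y$. When the component of $u_a$ was completed, $u_{a+1}$ was therefore in that component or already inactive. As $u_{a+1}$ is not permanent, it is deferred. Induction on $a$ proves (2).

Thus, if $z$ is active, then so is $u_1$, and the heap has a key at most $D(z)$. This proves both parts of (b), since NEXT opens a cell containing the minimum key and an exhausted cell contains no key.

For (a), a node fixed in a unit cell has the correct label by (b). Consider instead a node $z$ chosen from a deferred component $H$ of $X$. The cell $X$ is exhausted, so $u_1$ is not active and must be deferred. All components deferred after $H$ have already been made permanent. By (2), $u_1\in H$. The choice of $z$ gives $d(z)\le d(u_1)\le D(z)$. ∎

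Rule U1 follows from (b), and U2 follows from the description of VISIT. By U1, no cell is opened twice, so the algorithm terminates. At termination every node is permanent, by (b), and every group has been dissolved.

Let $Z$ be the number of dissolutions. It is a bounded random variable. Each push either leads to a deferral or starts a membership that ends in a dissolution. Hence
$$\text{the number of pushes is at most } n+4kZ.\tag{3}$$
We bound $Z$ in the next three lemmas. Give a node *weight* $k$ if it ever becomes an anchor, and weight 1 otherwise. Let $W$ be the total weight. By G1, every group has weight at least $k$.

**Lemma 3.** $\mathbb E[W]=O(n)$.

**Proof.** There are at most $n/k$ initial anchors. Only $s$ starts a search in the outermost cell. Every finite label is either $\sigma$ or one of the $m$ values $D(i)+c_{ij}$. For each scale $S$ with $1<S<S^*$, each of these values is uniform modulo $S$, so it satisfies (1) at that scale with probability $k/2^g$. The expected number of added anchors is at most $1+(m+1)\cdot4wk/2^g=O(n/k)$. ∎

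For an opened cell $X$, let $U(X)$ be the set of nodes $i$ that are active when $X$ is opened and have $D(i)\in X$. Let $u(X)$ be its weight. A transfer of a group into $X$ is *whole* if all members of the group belong to $U(X)$.

**Lemma 4.** *There are $O(W\lambda/k)$ whole transfers of old groups into nonunit cells.*

**Proof.** Let the nonunit cell $Y$ be opened directly inside $X$, and let $a(Y)$ count these transfers into $Y$. Groups are disjoint, so $a(Y)\le u(Y)/k$. Distinct entries held by $X$ have distinct nodes of $U(X)$ attaining their keys. Lemma 1(a) therefore gives
$$u(X)>M,\qquad a(Y)\le3u(X)^{0.9}.$$

By Lemma 2(b), the cells $Y$ with $i\in U(Y)$ form a nested chain for each node $i$. This chain has at most $4w$ cells, and $u$ does not increase along it.

If $u(Y)\le u(X)^{0.95}$, charge $1/k$ to each unit of weight in $U(Y)$. Since $u\le kn$, this case occurs $O(\lambda)$ times along any chain.

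Otherwise $a(Y)\le3u(Y)/M^{0.05}$, and we charge $3/M^{0.05}$ to each unit of weight. Along any chain these charges total at most $12w/M^{0.05}=O(1/k)$. ∎

**Lemma 5.** $\mathbb E[Z]=O(n\lambda/k^3+nk\log\lambda)$.

**Proof.** For each dissolved group, consider the period since its creation or last split. During this period it loses no member and no pointer. There are three cases.

1. It is dissolved in a unit cell $X$, and all its members are in $U(X)$. These members become permanent in $X$, so there are at most $W/k$ such groups.
2. It reaches age $k^2$, and all the transfers counted in its age are whole. By Lemma 4, there are $O(W\lambda/k^3)$ such groups.
3. At some moment of the period, the current cell $X$ contains its key, but some member $i'$ has $D(i')\notin X$.

In the third case, the member attaining the key has its value of $D$ in $X$. By G2, some pointer $(i,j)$ of the group has exactly one of $D(i),D(j)$ in $X$. We charge the group to this pointer. Each assignment of a pointer is charged at most once.

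Let $L$ be the set of live arcs of $i$ when this pointer was drawn. If $i$ was a finished node, let $L$ be its set of live arcs at the end of that search. Define the *rank* of any arc $(i,j)\in L$ as follows.

- If $D(j)<D(i)$, it is the number of arcs $(i,j')\in L$ with $D(j')\le D(j)$.
- If $D(j)>D(i)$, it is the number of arcs $(i,j')\in L$ with $D(j')\ge D(j)$.
- If $D(j)=D(i)$, it is infinite.

Call the arc *risky* if its rank is at most $|L|/(32k)$.

*Charges to pointers that are not risky.* We show that none of the arcs counted in the rank of a charged pointer is live when a later search examines the arcs of $i$. Note that $D(i)\ge l(X)$, since $i$ is active at the moment of the charge.

Suppose that $D(j)<D(i)$. If $D(i)\in X$, then $D(j)<l(X)$, and the heads of all these arcs are already inactive by Lemma 2(b). Otherwise $D(j)\in X$ and $D(i)\ge r(X)$. By Lemma 2(c), $i$ is not pushed until $X$ has been closed, and by then those heads are inactive.

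Suppose that $D(j)>D(i)$. Then $D(i)\in X$ and $D(j)\ge r(X)$. Any later search that pushes $i$ takes place inside $X$. By Lemma 2(c), every arc $(i,j')$ that is live there has $D(j')<r(X)$. This proves the assertion.

A node has one pointer at a time, and receives a new one only after its group has been dissolved. By Lemma 2(d), each charge to a pointer of $i$ that is not risky thus shrinks $L$ by a factor of at least $1-1/(32k)$. A node of out-degree $\delta\ge1$ receives at most $1+32k\ln\delta$ such charges. By concavity and $m<n\lambda$, their total is $O(nk\log\lambda)$.

*Charges to risky pointers.* If $|L|<32k$, no arc is risky. This includes every finished node, so a risky pointer must come from a draw with $|L|\ge32k$.

Condition on $\sigma$ and on the history before the tail starts looking for this draw. The values $D$ and the set $L$ are then fixed. Every live arc that the tail has already examined in this search leads to the stack. The draw is therefore uniform among the arcs of $L$ whose heads are not on the stack, and there are at least $|L|-k\ge|L|/2$ of those. At most $2|L|/(32k)$ arcs are risky. Hence the draw is risky with conditional probability at most $1/(8k)$.

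By (3), the expected number of risky draws is at most $n/(8k)+\mathbb E[Z]/2$. Adding all the cases and using Lemma 3,
$$\mathbb E[Z]\le O(n\lambda/k^3+nk\log\lambda)+\mathbb E[Z]/2.\qquad∎$$

**Theorem 1.** *On a word RAM with multiplication and random bits, the single-source shortest path problem on a directed network with nonnegative one-word integer lengths can be solved by a Las Vegas algorithm in expected time*
$$O\big(m+n(\log\log n)^{3/4}(\log\log\log n)^{1/4}\big).$$

**Proof.** By Lemma 2, the distances are $d(i)-\sigma$ for every outcome of the random choices. The arcs that last lowered the labels form a shortest path tree.

By (3), the searches take $O(m+nk+k^2Z)$ time. The calls of FIX take $O(m)$ time. A deferred component has fewer than $k$ nodes, so selecting minima in these components takes $O(nk)$ time. Dissolutions take $O(kZ)$ time.

It remains to bound the quantities in Lemma 1(b). We have $p=O(m+n+kZ)$. We also have $e\le2n$: an entry that reaches a unit cell has its key attained by a node that is fixed there, and each node does so at most once as a member and once while free.

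To bound $q$, regard each split as ending one group and starting two. There are then at most $2Z$ groups, and each makes at most $k^2$ old transfers into nonunit cells. An entry for a free node is transferred at most once, because the node is then pushed or fixed. Hence $q=O(n+k^2Z)$.

The total time is $O(m+n\log\lambda+nk+k^2Z)$. By Lemma 5, its expectation is
$$O(m+n\lambda/k+nk^3\log\lambda),$$
and the choice of $k$ gives the theorem. ∎

## 4. The Semi-Logarithmic Model of Computation

We now adopt the model of Ahuja, Mehlhorn, Orlin and Tarjan [1988]. Operations on $O(\log n)$-bit integers take unit time, and longer integers are stored as arrays. Let $\beta$ be the power of two with $n^2\le\beta<2n^2$. Each length is given by $K$ digits in base $\beta$, where $K=n^{O(1)}$. The input occupies $\Theta(mK)$ words.

Gabow's [1985] scaling method solves one full instance for each digit. We show that only $O(m)$ arcs, summed over all digits, need a shortest path algorithm at all. The argument contracts cycles of short arcs, an idea also used by Hagerup [2000] and by Orlin and Végh [2021].

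**Theorem 2.** *In the semi-logarithmic model, the shortest path problem with nonnegative $K$-digit lengths reduces deterministically, in $O(mK)$ time, to a sequence of instances with nonnegative integer lengths $O(n^3)$. These instances have $O(n)$ nodes and $O(m)$ arcs in total.*

**Proof.** Let $c^p_{ij}=\lfloor c_{ij}/\beta^{K-p}\rfloor$, so that $c^{-1}=c^0=0$. Let $d^p$ be the distances for $c^p$, and define the *slack*
$$t^p_{ij}=c^p_{ij}+d^p(i)-d^p(j)\ge0.$$
Phase $p=1,\dots,K$ computes $\delta^p=d^p-\beta d^{p-1}$. This is the distance function for the lengths
$$a^p_{ij}=\beta t^{p-1}_{ij}+(\text{the $p$-th digit of }c_{ij}).$$

Every node is reached by a path with $t^{p-1}=0$, so $0\le\delta^p\le(n-1)(\beta-1)$. Moreover $t^p_{ij}=a^p_{ij}+\delta^p(i)-\delta^p(j)$. An arc with $t^{p-1}_{ij}\ge n$ is therefore not on a shortest path in phase $p$, and it again has $t^p_{ij}\ge n$. We discard such arcs for good. The remaining arcs have $a^p_{ij}<n\beta$.

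Let $\mathcal P_p$ be the partition of $N$ into strong components of the arcs with $c^p_{ij}=0$. These partitions become finer as $p$ grows, and each can be computed in $O(m)$ time. Within a part of $\mathcal P_p$, the arcs with $c^p_{ij}=0$ have $t^{p-1}_{ij}=a^p_{ij}=0$. They have not been discarded, and we may contract each part during phase $p$.

Process the strong components of the remaining arcs in topological order. For a component $H$, the arcs entering from earlier components give initial values, and $s$ has initial value zero. If $H$ is a single part of $\mathcal P_p$, take the least initial value. If $H$ has $h\ge2$ parts, solve an instance on those parts, with a new source whose arcs carry the finite initial values. Apart from these instances, the phase takes $O(m)$ time.

The $c^{p-1}$-length of a simple cycle of remaining arcs equals the sum of its slacks, which is less than $n^2\le\beta$. Every arc on the cycle thus has $c^{p-2}_{ij}=0$. Consequently $H$ lies inside one part of $\mathcal P_{p-2}$.

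An arc enters an instance in phase $p$ only if its ends are together in $\mathcal P_{p-2}$ and apart in $\mathcal P_p$. This holds for at most two values of $p$. Similarly, the sum of $h-1$ over the instances of phase $p$ is at most $|\mathcal P_p|-|\mathcal P_{p-2}|$, so its sum over all phases is at most $2n$. Each instance has $h+1\le3(h-1)$ nodes and at most $h$ source arcs. This proves the size bounds.

Finally, $d^K(i)=\sum_p\delta^p(i)\beta^{K-p}$ is obtained in $O(K)$ time per node by propagating carries. A search along the arcs with $t^K_{ij}=0$ gives a shortest path tree. ∎

Applying Theorem 1 to each of these instances gives the following result.

**Theorem 3.** *In the semi-logarithmic model with random bits, the directed single-source shortest path problem with nonnegative $K$-digit integer lengths can be solved in expected time*
$$O\big(mK+n(\log\log n)^{3/4}(\log\log\log n)^{1/4}\big).$$
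*This is linear in the size of the input whenever $mK\ge n(\log\log n)^{3/4}(\log\log\log n)^{1/4}$.* ∎

## 5. Conclusions and Research Issues

We have lowered the term $n\log\log n$ in the running time for directed shortest paths while keeping constant time per arc. We have also shown that long numbers add only the cost of reading them. The question of linear time for all inputs is not settled here. By Theorem 2, it would suffice to find a word-RAM algorithm that takes linear time on one-word lengths for every word length.

Two costs determine the exponent $3/4$. A failed group is rebuilt from scratch in $O(k^2)$ time, and our analysis allows about $k$ failures per node. Repairing groups locally could reduce the first cost. The second seems harder to reduce, because of small strongly connected sets in which most arcs are internal. It would also be interesting to remove the randomization, which enters through the shift $\sigma$, the order of the search lists, and F3.
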